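# A Short Analysis of Combinatorial Approximation Algorithms for the Metric k-Level Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the approximation guarantees of Ageev, Ye, and Zhang for the metric $k$-level facility location problem. Their proof reduces the problem recursively to one level and then invokes the $(1.11,1.78)$ bound of Mahdian, Ye, and Zhang, which rests on an infinite family of factor-revealing linear programs. We analyze an unrolled variant of their algorithm with the triangle inequality and one potential function, and use no outside result. For all $k\ge1$ and $\delta\ge1$, the algorithm has factor $1+\ln\delta$ on opening costs and factor $3+1/\delta-2(2+1/\delta)^{1-k}$ on connection costs. For every $k\geq2$, both factors are smaller than the original ones. In particular, the ratio $3.27$ for arbitrary $k$ becomes $3.121$.

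## 1 Introduction

An instance of the metric $k$-level facility location problem ($k$-LFLP) consists of a set $D$ of demand sites and disjoint nonempty sets $\mathcal F_1,\dots,\mathcal F_k$ of facilities, all lying in a space with metric $c$. Opening facility $v$ costs $f_v\ge0$. A solution opens some facilities and gives each $j\in D$ a *route* $(j,v_1,\dots,v_k)$, where each $v_t\in\mathcal F_t$ is open. We wish to minimize the opening cost plus the connection cost, which is the total length of the routes. The case $k=1$ is the uncapacitated facility location problem (UFLP).

An *$(a,b)$-approximation algorithm* runs in polynomial time and returns a solution of cost at most $aF^*+bC^*$, for every feasible solution with opening cost $F^*$ and connection cost $C^*$. Its approximation ratio is then at most $\max(a,b)$.

Aardal, Chudak, and Shmoys [1] obtained ratio 3 for all $k$ by LP rounding. Better ratios are known for fixed $k$: Zhang [13] obtained 1.77 for $k=2$, and the algorithms of [4, 5] round linear programs of size exponential in $k$. For UFLP, the hardness threshold $1.463\ldots$ of [8] has recently been attained [9].

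Our subject is combinatorial algorithms that stay polynomial when $k$ is part of the input. Building on the path reduction of Ageev [2] (see also Edwards [7]), Ageev, Ye, and Zhang [3, Theorem 2] gave such an algorithm with guarantee

$$\Big(1.11+\ln\delta,\ \ \theta(k)\big(1+0.78/\delta\big)\Big),\qquad \theta(k)=3-2^{2-k}, \tag{1}$$

for all $k\ge2$ and $\delta\ge1$. The best choice of $\delta$ gives a ratio $h(k)<3.27$. The hard ingredient of their proof is the $(1.11,1.78)$ bound for UFLP from [12].

In this paper we prove (1), with better constants, without that ingredient. The path reduction triples connection costs, so if a UFLP algorithm is used as a black box, its error is tripled too. However, the error of the greedy algorithm can be bounded by distances *between demand sites*, and the reduction does not change those distances. With this observation, the elementary $(1,2)$ analysis of the greedy algorithm suffices. We also replace the recursion by a choice among $k$ explicit solutions, compared through one inequality on prefix lengths.

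The algorithmic components are known. The candidate paths, the argument of Lemma 1, and the idea of solving lower levels separately with doubled distances come from [2, 3]; the authors of [3] credit Gimadi with a first form of the splitting. Algorithm GREEDY is that of Mahdian, Ye, and Zhang [12], and combines the algorithm of Jain, Mahdian, and Saberi [11] with scaling and greedy augmentation [6, 8]. Our proof of Lemma 2 adapts the $(1,2)$ argument of [10, 11] and the usual analysis of augmentation. Dual fitting was applied directly to the two-level problem in [13]. Our contribution is the form of Lemma 2, in which the error is measured from a freely chosen point, and the resulting short proof of (1).

## 2 The path algorithm

In this section we show how to serve the demand sites on levels $s,\dots,k$, for any given $s$. The case $s=1$ already gives ratio 3.121.

### 2.1 Definitions and notation

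Let $n=|D|$, $m=\sum_t|\mathcal F_t|$, and $\mu=\max_t|\mathcal F_t|$. Fix $\delta\ge1$ and put

$$\varepsilon=1/\delta,\qquad a=1+\ln\delta .$$

Running times count arithmetic operations and comparisons. Any larger $a$, for instance a rational one, works equally well in the proofs.

A *path* $p=(v_s,\dots,v_t)$ has one facility on each of some consecutive levels. We write $f(p)$ for its opening cost and $c(p)$ for its length, and set $c(j,p)=c(j,v_s)+c(p)$ for $j\in D$. For a set $X$ of paths, let

$$\operatorname{cost}(X)=\sum_{p\in X}f(p)+\sum_{j\in D}\min_{p\in X}c(j,p).$$

Fix any feasible solution $SOL^*$ for comparison. We may assume that *routes of $SOL^*$ that meet stay together*. Indeed, give each open facility below level $k$ one successor, on a shortest path through open facilities to level $k$. Let each site keep its first facility and then follow successors. No route becomes longer.

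Let $F_t^*$ be the opening cost of $SOL^*$ on level $t$, and let $L_t$ be the total length of its routes from the sites up to level $t$. Thus $F^*=\sum_tF_t^*$ and $C^*=L_k$.

**Definition.** A *clustering* over a family $Q$ of paths is a partition of $D$ in which each part $S$ is given a path $p_S\in Q$ and a point $u_S$, its *hub*. We associate with it the numbers

$$F=\sum_S f(p_S),\qquad C=\sum_S\sum_{j\in S}c(j,p_S),\qquad H=\sum_S\sum_{j\in S}c(j,u_S).$$

### 2.2 Candidate paths

Fix $\lambda>0$. For a facility $v$ and $q\in\{1,\dots,n\}$, let $p(v,q)$ minimize $\lambda f(p)+q\,c(p)$ among the paths from $v$ to level $k$. For each $q$, one backward shortest path computation finds these paths for all $v$, so the total time is $O(m^2n)$. Put

$$Q_s=\{p(v,q): v\in\mathcal F_s,\ 1\le q\le n\}.$$

**Lemma 1.** *For each $s\in\{1,\dots,k\}$ there is a clustering over $Q_s$ with*

$$\lambda F+C\le\lambda\sum_{t\ge s}F_t^*+3L_k-2L_s\qquad\text{and}\qquad H\le L_k .$$

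*Proof.* Group the sites by the last facility of their route in $SOL^*$, and take that facility as the hub. Then $H\le L_k$.

Cut the route of each site $j$ at level $s$ into a head of length $d_j$ and a tail of length $\ell_j$. Let $p$ be a shortest tail in the group $S$, and let $v$ be its first facility. A site $j\in S$ can reach $v$ by going to the hub and then backward along $p$. Hence

$$c(j,p)\le d_j+\ell_j+2c(p)\le d_j+3\ell_j .$$

Take $p_S=p(v,|S|)$. As $p_S$ and $p$ both start at $v$, the choice of $p_S$ gives

$$\lambda f(p_S)+\sum_{j\in S}c(j,p_S)\le\lambda f(p)+\sum_{j\in S}c(j,p)\le\lambda f(p)+\sum_{j\in S}(d_j+3\ell_j).$$

Now sum over $S$. Tails from different groups are disjoint, while $\sum_j d_j=L_s$ and $\sum_j\ell_j=L_k-L_s$. □

### 2.3 Algorithm GREEDY

The input is a nonempty family $Q$ of paths. The algorithm maintains a set $X\subseteq Q$ and two numbers $\tau$ and $x$. Write $r_j=\min_{p\in X}c(j,p)$, with $r_j=\infty$ if $X$ is empty, and define the potential

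$$\Phi=\sum_{p\in X}f(p)+x\sum_{j\in D}\min(\tau,r_j).$$

Adding a new path $p$ to $X$ changes $\Phi$ by

$$\sigma(p)=f(p)-x\sum_{j\in D}\big(\min(\tau,r_j)-c(j,p)\big)^+ ,$$

where $z^+=\max(z,0)$.

**Algorithm GREEDY.** Start with $X=\emptyset$, $\tau=0$, and $x=\varepsilon$.

*Phase 1.* Raise $\tau$ continuously until $\tau\ge r_j$ for all $j$.

*Phase 2.* Raise $x$ continuously to 1, and return $X$.

In both phases, whenever a path $p\in Q\setminus X$ has $\sigma(p)=0$, pause and add it to $X$. Paths are added one at a time.

For every $p\in Q$, the number $\sigma(p)$ starts nonnegative, is continuous in $\tau$ and $x$, and cannot decrease when $X$ grows. Once $p\in X$, it equals $f(p)$. So it is never negative, and at all times

$$\sum_{j\in S}\min(\tau,r_j)\le\frac{f(p)}x+\sum_{j\in S}c(j,p)\qquad\text{for all }p\in Q,\ S\subseteq D. \tag{2}$$

Taking $S=\{j\}$ shows that Phase 1 terminates.

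There are at most $|Q|+n$ events, each being an addition or the first moment at which some $r_j\le\tau$. Between events, $\sigma(p)$ is either linear in $x$ or piecewise linear in $\tau$ with breakpoints among the $c(j,p)$. After sorting these numbers once, we find each event in time $O(n|Q|)$. Hence GREEDY takes time $O(n|Q|(n+|Q|))$.

**Theorem 1.** *Let $\lambda=a$ and $1\le s\le k$. Applied to $Q_s$, GREEDY returns a set $X$ with*

$$\operatorname{cost}(X)\le a\sum_{t\ge s}F_t^*+(3+\varepsilon)L_k-2L_s. \tag{3}$$

For $s=1$, opening the facilities on the paths of $X$ gives a feasible solution of cost at most $\operatorname{cost}(X)$. We obtain

**Corollary 1.** *Metric $k$-LFLP has a combinatorial $(1+\ln\delta,\ 3+1/\delta)$-approximation algorithm with running time $O(|\mathcal F_1|^2n^3+m^2n)$. For $\delta=8.33$ its ratio is below $3.121$.* □

Theorem 1 follows by applying the next lemma to the clustering of Lemma 1.

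**Lemma 2.** *For every clustering over $Q$, the output of GREEDY satisfies*

$$\operatorname{cost}(X)\le aF+C+\varepsilon H .$$

*Proof.* The potential starts at $0$, ends at $\operatorname{cost}(X)$, and does not change when a path is added. We bound its growth in each phase.

*Phase 1.* Let $\alpha_j$ be the value of $\tau$ when $r_j\le\tau$ first holds. Site $j$ makes $\Phi$ grow at rate $\varepsilon$ until then, and at rate $0$ afterwards. So the phase ends with $\Phi=\varepsilon\sum_j\alpha_j$.

Consider a part $S$ with path $p$ and hub $u$. Number its sites $1,\dots,q$ so that $\alpha_1\le\dots\le\alpha_q$. Fix $j\in S$ and a moment with $\tau<\alpha_j$. For $i\ge j$ we have $r_i>\tau$. For $i<j$ the triangle inequality gives $r_i\ge r_j-c(i,j)>\tau-c(i,j)$. Substituting in (2) and letting $\tau\uparrow\alpha_j$, we get

$$q\alpha_j\le\frac{f(p)}\varepsilon+\sum_{i\in S}c(i,p)+\sum_{i<j}c(i,j).$$

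This also holds, trivially, if $\alpha_j=0$. Average over $j\in S$ and use $c(i,j)\le c(i,u)+c(j,u)$. Since each site lies in $q-1$ pairs,

$$\sum_{j\in S}\alpha_j\le\frac{f(p)}\varepsilon+\sum_{j\in S}c(j,p)+\sum_{j\in S}c(j,u).$$

Summing over the parts, we see that Phase 1 ends with $\Phi\le F+\varepsilon C+\varepsilon H$.

*Phase 2.* Between additions, (2) gives $d\Phi/dx=\sum_j\min(\tau,r_j)\le F/x+C$. Integrating from $\varepsilon$ to $1$ shows that $\Phi$ grows by at most $F\ln\delta+(1-\varepsilon)C$.

The two bounds add up to $aF+C+\varepsilon H$. □

## 3 The splitting algorithm

The saving $2L_s$ in (3) grows with $s$, but the levels below $s$ must then be served separately. We try every $s$.

### 3.1 Algorithm BEST SPLIT

1. For each $t<k$, apply GREEDY to the one-node paths of $\mathcal F_t$, with opening costs halved. Let $Y_t\subseteq\mathcal F_t$ be the output, and let $v_t(j)$ be a facility of $Y_t$ nearest to $j$.
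2. For each $s\le k$, apply GREEDY to $Q_s$, with $\lambda=a$ and the original costs. Let $X_s$ be the output, and let $p_s(j)$ minimize $c(j,p)$ over $p\in X_s$.
3. For each $s\le k$, form the solution $SOL_s$ that opens $Y_1,\dots,Y_{s-1}$ and the facilities on the paths of $X_s$. It routes $j$ through $v_1(j),\dots,v_{s-1}(j)$ and then along $p_s(j)$.
4. Return the cheapest of $SOL_1,\dots,SOL_k$.

There are $2k-1$ calls to GREEDY, each with at most $\mu n$ paths, so the running time is $O(k\mu^2n^3+m^2n)$. The corresponding bound for [3] is $O(k(\mu^3n^3+m^2n))$. (It is stated there with $|\mathcal F_1|$ in place of $\mu$, but each level in turn becomes the first level of the recursion.)

### 3.2 The performance guarantee

**Theorem 2.** *For all $k\ge1$ and $\delta\ge1$, BEST SPLIT is a*

$$\left(1+\ln\delta,\ \ 3+\frac1\delta-\frac{2}{(2+1/\delta)^{k-1}}\right)\text{-approximation algorithm}$$

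*for metric $k$-LFLP.*

By Bernoulli's inequality and the bound $(k-1)2^{1-k}\le\frac12$,

$$\frac2{(2+\varepsilon)^{k-1}}\ge2^{2-k}\Big(1-\frac{(k-1)\varepsilon}2\Big)\ge2^{2-k}-\frac\varepsilon2 .$$

The connection factor is therefore at most $\theta(k)+1.5\varepsilon$. As $\theta(k)\ge2$ for $k\ge2$, this yields

**Corollary 2.** *For all $k\ge2$ and $\delta\ge1$, BEST SPLIT is a $\big(1+\ln\delta,\ \theta(k)(1+0.75/\delta)\big)$-approximation algorithm for metric $k$-LFLP. In particular, it satisfies (1), and for a suitable $\delta$ its ratio is less than $h(k)$.* □

Substitution in Theorem 2 gives the following upper bounds on the ratio.

| $k$ | 2 | 3 | 4 | 5 | any |
|---|---|---|---|---|---|
| $\delta$ | 3.93 | 5.76 | 6.96 | 7.65 | 8.33 |
| Theorem 2 | 2.369 | 2.751 | 2.941 | 3.035 | 3.121 |
| Bound in [3] | 2.4211 | 2.8446 | 3.0565 | 3.1678 | 3.27 |

*Proof of Theorem 2.* Put $\beta=1+\varepsilon$. For $t<k$, group the sites by their level-$t$ facility in $SOL^*$, and use that facility as both path and hub. With opening costs halved, this clustering has $F\le F_t^*/2$ and $C=H\le L_t$. Lemma 2, multiplied by 2, gives

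$$\sum_{v\in Y_t}f_v+2\sum_{j\in D}c(j,v_t(j))\le aF_t^*+2\beta L_t. \tag{4}$$

By the triangle inequality through $j$, the route of $j$ in $SOL_s$ has length at most $2\sum_{t<s}c(j,v_t(j))+c(j,p_s(j))$. Adding (3) to the inequalities (4) for $t<s$, we find that $SOL_s$ costs at most

$$aF^*+(3+\varepsilon)L_k-2\Big(L_s-\beta\sum_{t<s}L_t\Big).$$

Let $\Delta$ be the maximum over $s$ of the last expression in parentheses, and put $T_s=\Delta+\beta\sum_{t<s}L_t$. Then $T_1=\Delta$ and $L_s\le T_s$, so $T_{s+1}=T_s+\beta L_s\le(1+\beta)T_s$. Hence

$$L_k\le T_k\le(1+\beta)^{k-1}\Delta. \tag{5}$$

Since $L_k=C^*$, the cheapest of the $k$ solutions costs at most

$$aF^*+\big(3+\varepsilon-2(2+\varepsilon)^{1-k}\big)C^*. \qquad\square$$

We close by noting that the black-box reductions of [3] follow from the same steps. A family of paths is a metric UFLP instance: represent each path $p$ by a new point, joined to the first facility of $p$ by an edge of length $c(p)$. Now let $a,b>0$ be arbitrary, replace GREEDY by any $(a,b)$-approximation algorithm for metric UFLP, and take $\lambda=a/b$. By Lemma 1, the right side of (3) becomes

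$$a\sum_{t\ge s}F_t^*+bL_s+3b(L_k-L_s).$$

For $s=1$ this is Theorem 1 of [3], because the rerouting in Section 2.1 preserves $L_1$ and does not increase $L_k$. The right side of (4) becomes $aF_t^*+2bL_t$, and (5) with $\beta=1$ then gives an $(a,\theta(k)b)$-approximation algorithm for metric $k$-LFLP.
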